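# A Short Convergence Proof for the Coordinate-wise Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the global convergence theorem of Lei, Zhong and Dhillon for the coordinate-wise power method, with the same hypothesis and the same rate. The original argument expands the eigenvalue residual in orthogonal components, derives an implicit bound on the next angle from a figure, and uses a separate estimate to make that bound explicit. We replace these steps by one orthogonal projection and one application of the Cauchy–Schwarz inequality. Two more lines show that the relative eigengap in the hypothesis can be replaced by its square root without changing the rate. As a condition for the angle to decrease at every step, this is optimal up to a factor of 4 for small gaps.

## 1 Introduction

Principal component analysis, spectral clustering and link analysis all call for the leading eigenvector of a large matrix $A$. The power method finds it by repeating

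$$x \leftarrow Ax/\|Ax\|.$$

The coordinate-wise power method (CPM) of Lei, Zhong and Dhillon [6] carries out only the $k$ largest coordinate changes of a suitably scaled power step. Their main result [6, Theorem 4.2] says that if the omitted changes are a small enough fraction of the whole, then CPM has the iteration complexity of the power method from any start not orthogonal to the leading eigenvector.

This paper reproves that theorem from first principles. As in [6], we regard the omitted changes as noise, which leaves two questions.

*How large is the noise?* It is a fraction of the residual $\|Ax-(x^TAx)x\|$. In [6, Lemma A.1] the residual is bounded by expanding it along three orthogonal directions. We never compute it. The Rayleigh quotient minimizes $\|Ax-\mu x\|$ over $\mu$, a classical fact [8], so we may replace it by the top eigenvalue. The component along the leading eigenvector then cancels.

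*How far can the noise turn the iterate?* The tangent of the next angle is a quotient, and noise enters both its numerator and its denominator. The geometric argument in [6, Appendix A.1] bounds this quotient by an expression that again contains the next angle. A second estimate, showing that the angle decreases, is needed to remove that dependence. We instead fix the target angle in advance and check that the next iterate lies in the corresponding cone. In this test the noise enters additively, so a single estimate suffices.

*Relation to earlier work.* The proof in [6] is the closest to ours, and it is the only proof of the theorem we know of. Our Cauchy–Schwarz step is an algebraic counterpart of its figure, applied to the target cone. Tracking the tangent, and splitting the noise along and across the eigenvector, come from the noisy power method of Hardt and Price [4]. The accelerated version of that method is analyzed in [1]. Both papers impose noise conditions linear in the gap.

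Noise bounded by a fraction of the residual is the model used by Knyazev and Neymeyr [5] for preconditioned inverse iteration. Their sharp estimate has a concise proof in [3], but it guarantees convergence to the leading eigenvector only once the Rayleigh quotient has passed the second eigenvalue. This starting condition is relaxed for a variant of that iteration in [2]. The later coordinate-wise papers [7, 9] prove convergence for other algorithms. Our proofs use none of these results.

*Extensions.* Our one-step bound shows that the noise can be large only when the exact power step makes a lot of progress. This leads to a weaker hypothesis than that of [6]. The bound also applies to indefinite matrices.

Section 2 recalls the algorithm, Section 3 states the one-step bound and the theorem, and Section 4 gives the extensions. The entire proof of the theorem is in Appendices A.1 and A.2. We do not treat the local result [6, Theorem 4.3], which concerns a different algorithm.

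## 2 Coordinate-wise Power Method

Except in Section 4.2, $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$ and unit leading eigenvector $v$. The relative gap is

$$\gamma=\frac{\lambda_1-\lambda_2}{\lambda_1}.$$

Norms are Euclidean, and $c_\Omega$ denotes the vector $c$ with its entries outside $\Omega$ set to zero.

---

**Algorithm 1** Coordinate-wise power method [6]

**Input:** $A$, a unit vector $x^{(0)}$, and the number $k$ of coordinates to update.

**For** $l=0,1,2,\dots$, with $x=x^{(l)}$:

1. Put $\rho=x^TAx$ and $c=Ax/\rho-x$.
2. Let $\Omega$ index $k$ entries of $c$ that are largest in absolute value.
3. Put $y=x+c_\Omega$ and $x^{(l+1)}=y/\|y\|$.

---

We omit the bookkeeping that maintains $Ax$ in $O(kn)$ operations per step. The vector $c$ uses the current Rayleigh quotient, as in Eq. (1), Section 2.1 and the analysis of [6]. (The last update in the pseudocode of [6] prints the preceding quotient.)

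Let $\theta^{(l)}\in[0,\pi/2]$ be the angle between the lines spanned by $x^{(l)}$ and $v$. The fraction of step $l$ that is omitted is

$$\phi^{(l)}(k)=\|c-c_\Omega\|/\|c\|,$$

taken to be $0$ if $c=0$. When discussing one step we write $\theta,\theta',\phi$ for $\theta^{(l)},\theta^{(l+1)},\phi^{(l)}(k)$. Since $\rho c=Ax-\rho x$, the vector $e=\rho(c_\Omega-c)$ satisfies

$$\rho y=Ax+e,\qquad \|e\|=\phi\,\|Ax-\rho x\|. \tag{1}$$

This is all that the convergence proof needs from the algorithm. Dividing $A$ by $\lambda_1$ changes neither the iterates nor $\gamma$, so all proofs assume $\lambda_1=1$.

## 3 Convergence Analysis

Choose the sign of $v$ so that the current iterate is

$$x=\cos\theta\,v+\sin\theta\,u,\qquad u\perp v,\quad \|u\|=1.$$

One step is controlled by the following lemma, which does not need semidefiniteness.

**Lemma 3.1.** *Let $A$ be symmetric with $Av=v$, and let $\theta<\pi/2$ and $\rho\ne0$. If*

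$$\sigma:=\|Au\|+\frac{\phi}{\cos\theta}\,\|u-Au\|<1, \tag{2}$$

*then $v^Ty\neq0$ and $\tan\theta'\le\sigma\tan\theta$.*

Bounding the two norms in (2) by eigenvalues gives the main theorem.

**Theorem 3.2** ([6, Theorem 4.2]). *Suppose that $x^{(0)}$ is not orthogonal to $v$ and that every step of Algorithm 1 satisfies*

$$\phi^{(l)}(k)<\frac{\lambda_1-\lambda_2}{2\lambda_1(1+\tan\theta^{(l)})}. \tag{3}$$

*Then all iterates are well defined, and for every $T\ge 0$,*

$$\tan\theta^{(T)}\le\Big(\frac{\lambda_1+\lambda_2}{2\lambda_1}\Big)^{T}\tan\theta^{(0)}. \tag{4}$$

*In particular, $\tan\theta^{(T)}\le\varepsilon$ once $T\ge\frac{2\lambda_1}{\lambda_1-\lambda_2}\log\frac{\tan\theta^{(0)}}{\varepsilon}$.*

To compare with the power method, count $n/k$ steps of CPM as one pass over the coordinates.

**Corollary 3.2.1** ([6, Corollary 4.2.1]). *Suppose in addition that $\lambda_2>0$ and*

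$$k<n\,\frac{\log\big((\lambda_1+\lambda_2)/(2\lambda_1)\big)}{\log(\lambda_2/\lambda_1)}. \tag{5}$$

*Then the contraction factor per pass in (4) is smaller than the factor $\lambda_2/\lambda_1$ of the power method.*

The proofs are in Appendices A.1–A.3. The finer one-step estimate [6, Lemma 4.1] is recovered in Appendix A.2 as well.

## 4 Extensions

### 4.1 A Weaker Requirement on $k$

The proof of Theorem 3.2 bounds the two norms in (2) separately. But when $\|u-Au\|$ is large, $\|Au\|$ is small, and estimating them together gives more.

**Theorem 4.1.** *Theorem 3.2 and Corollary 3.2.1 remain true with (3) replaced by*

$$\phi^{(l)}(k)\le\tfrac12\sqrt{\gamma}\,\cos\theta^{(l)}. \tag{6}$$

The right side of (6) is at least $1/\sqrt\gamma$ times that of (3). Like (3), the condition may still force $k$ to be close to $n$ when the residual is evenly spread, a limitation of the original theorem noted in [9]. If the angle is to decrease at every step, however, only the constant in (6) can be improved for small gaps.

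**Proposition 4.2.** *Let $0<\gamma\le1/24$ and $0<\theta<\pi/2$. There are a positive semidefinite $3\times3$ matrix with relative gap $\gamma$ and a unit vector at angle $\theta$ from its leading eigenvector such that one step with $k=1$ has $\phi=2\sqrt\gamma\cos\theta$ and $\theta'>\theta$.*

The proposition concerns a single step and does not assert divergence. Appendices A.4 and A.5 contain the two proofs.

### 4.2 Indefinite Matrices

The analysis in [6] assumes semidefiniteness, although the method is reported there to work more generally. Let $A$ be symmetric with $|\lambda_1|>|\lambda_2|\ge\dots\ge|\lambda_n|$, and put $\gamma=1-|\lambda_2/\lambda_1|$. After dividing $A$ by $\lambda_1$, we have $\|Au\|\le1-\gamma$ and $\|u-Au\|\le2$.

Suppose that $\theta^{(0)}<\pi/2$, and that at every step $\rho\neq0$ and $\phi\le\frac\gamma4\cos\theta$. Then $\sigma\le1-\gamma/2$ in Lemma 3.1, and induction gives $\tan\theta^{(T)}\le(1-\gamma/2)^T\tan\theta^{(0)}$.

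## 5 Conclusion

Global convergence of the coordinate-wise power method follows from two elementary facts. The Rayleigh quotient minimizes the residual, and noise of norm $\|e\|$ changes the inequality defining the target cone by at most $\|e\|/\cos\theta$. Together they give the theorem of Lei, Zhong and Dhillon with its original constants. They also show that the omitted fraction of each step may scale with the square root of the gap.

## A Appendix

### A.1 Proof of Lemma 3.1

The vector $\rho x$ is the orthogonal projection of $Ax$ onto the line through $x$, so it is at least as close to $Ax$ as $x$ is. By (1) and (2),

$$\|e\|\le\phi\,\|Ax-x\|=\phi\sin\theta\,\|u-Au\|=(\sigma-\|Au\|)\sin\theta\cos\theta. \tag{7}$$

Write $e=\alpha v+e_\perp$ with $e_\perp\perp v$. Since $Au\perp v$, the vector $\rho y=Ax+e$ has coefficient $\cos\theta+\alpha$ along $v$, and its part orthogonal to $v$ is $\sin\theta\,Au+e_\perp$. The coefficient is positive, because (7) gives $|\alpha|<\cos\theta$. Now

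$$
\begin{aligned}
\|\sin\theta\,Au+e_\perp\|-\sigma\tan\theta\,(\cos\theta+\alpha)
&\le(\|Au\|-\sigma)\sin\theta+\|e_\perp\|+|\alpha|\tan\theta\\
&\le(\|Au\|-\sigma)\sin\theta+\|e\|/\cos\theta\\
&\le 0.
\end{aligned}
$$

The first line uses the triangle inequality and $0\le\sigma<1$. The second is Cauchy–Schwarz for $(\|e_\perp\|,|\alpha|)$ and $(1,\tan\theta)$, and the third is (7). Dividing by $\cos\theta+\alpha$ gives $\tan\theta'\le\sigma\tan\theta$. $\square$

### A.2 Proof of Theorem 3.2

Consider a step with $\theta<\pi/2$, so that $\rho\ge\cos^2\theta>0$. The eigenvalues of $A$ on $v^\perp$ lie in $[0,1-\gamma]$, so $\|Au\|\le1-\gamma$ and $\|u-Au\|\le1$. Hence

$$\sigma\le1-\gamma+\frac{\phi}{\cos\theta}\le1-\gamma+\phi\,(1+\tan\theta), \tag{8}$$

which is less than $1-\gamma/2$ by (3). By Lemma 3.1 the next iterate is defined, $\theta'<\pi/2$, and $\tan\theta'\le(1-\gamma/2)\tan\theta$. Induction gives (4), and $(1-\gamma/2)^T\le \exp(-\gamma T/2)$ gives the iteration count. $\square$

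Remark: under the weaker assumption $\phi<\gamma/(1+\tan\theta)$, the right side of (8) is still less than $1$. The tangent therefore contracts by the factor $\lambda_2/\lambda_1+\phi/\cos\theta<1$, which is [6, Lemma 4.1].

### A.3 Proof of Corollary 3.2.1

The factor per pass is $(1-\gamma/2)^{n/k}$. It is less than $1-\gamma$ exactly when $n\log(1-\gamma/2)<k\log(1-\gamma)$. Since $\log(1-\gamma)<0$, this is (5). $\square$

### A.4 Proof of Theorem 4.1

Let $a=u^TAu\in[0,1-\gamma]$. On $v^\perp$ we have $A^2\preceq(1-\gamma)A$ and $(I-A)^2\preceq I-A$. Using (6) and $\gamma\le1-a$,

$$\|Au\|\le\sqrt{(1-\gamma)a}\le\frac{1-\gamma+a}{2},\qquad
\frac{\phi}{\cos\theta}\|u-Au\|\le\frac{\sqrt{\gamma(1-a)}}{2}\le\frac{1-a}{2}.$$

Adding these gives $\sigma\le1-\gamma/2$. The rest of Appendices A.2 and A.3 is unchanged. $\square$

### A.5 Proof of Proposition 4.2

We work in an eigenbasis and choose the algorithm's coordinate axes at the end. Put $q=1-\gamma$, $\phi=2\sqrt\gamma\cos\theta$, and

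$$A=\operatorname{diag}(1,q,0),\qquad x=(\cos\theta,\ \sqrt q\sin\theta,\ \sqrt\gamma\sin\theta),\qquad b=(\sin\theta,\,-\cos\theta,\ 0).$$

Then $\rho=\cos^2\theta+q^2\sin^2\theta\in[1-2\gamma,1]$. The third entry of $r=Ax-\rho x$ shows that $\|r\|\ge(1-2\gamma)\sqrt\gamma\sin\theta$.

Let $\delta=b^TAx=(1-q^{3/2})\sin\theta\cos\theta$. Since $b^Tx=(1-\sqrt q)\sin\theta\cos\theta$ lies in $[0,\delta]$, so does $b^Tr=\delta-\rho\,b^Tx$. By $\gamma\le1/24$ and Bernoulli's inequality,

$$\phi\|r\|(1-\phi^2)\ge2\gamma(1-2\gamma)(1-4\gamma)\sin\theta\cos\theta>\tfrac32\gamma\sin\theta\cos\theta\ge\delta. \tag{9}$$

Thus, with $\hat r=r/\|r\|$, the number $\kappa=b^T\hat r$ lies in $[0,\phi]$. Write $b=\kappa\hat r+\sqrt{1-\kappa^2}\,m$ with $m\perp \hat r$ a unit vector, and set

$$h=\phi\|r\|\big(\phi\,\hat r+\sqrt{1-\phi^2}\,m\big).$$

Then $\|h\|=\phi\|r\|$ and $h\perp r-h$. Also $b^Th\ge\phi\|r\|(1-\phi^2)>\delta$ by (9). Since $\phi^2\le1/6$, we have $\|r-h\|>\|h\|$.

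Run the algorithm in an orthonormal basis whose first two axes point along $r-h$ and $h$. With $k=1$ it selects the first coordinate, omits exactly the fraction $\phi$, and produces $z:=\rho y=Ax-h$.

Back in the eigenbasis, $z_1\ge\cos\theta-\phi\|r\|>0$, because $\|r\|\le\|Ax\|\le1$ and $\phi<\cos\theta$. Finally, $b^Tz=\delta-b^Th<0$ says that $z_2>z_1\tan\theta$. Hence $\tan\theta'\ge z_2/z_1>\tan\theta$. $\square$
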